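# Nonexpansive resolvents and negative curvature in complete CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resolvent $\operatorname{argmin}_y\{f(y)+\varphi(d(y,x))\}$ of a proper lower semicontinuous convex function $f$, where $\varphi$ is increasing, strictly convex and differentiable. These resolvents are nonexpansive on all complete CAT(−1) spaces if and only if $\log(\varphi'/\sinh)$ is 1-Lipschitz. In particular, the resolvent of Kajimura and Kimura, with $\varphi(t)=\tanh t\sinh t$, is nonexpansive, and the exact curvature bound for this conclusion is $-1/4$. Conversely, nonexpansiveness can force negative curvature: a complete CAT(0) space is CAT(−1) if and only if all resolvents with $\varphi(t)=t^2/2+t^3/3$ are nonexpansive. We determine every $\varphi$ in the above class which yields such a characterization.

*Keywords:* CAT(−1) space; resolvent; nonexpansive mapping; vicinal mapping; convex function.

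*2020 MSC:* 47H09, 52A41, 53C23.

## 1. Introduction

Each step of the proximal point algorithm minimizes the sum of a convex function and a perturbation depending on the distance. For the quadratic perturbation, this step never increases the distance between two inputs.

**Theorem 1.1** (Jost [6], Mayer [14]; see [1]). *Let $X$ be a complete* CAT(0) *space and let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex. Then $x\mapsto\operatorname{argmin}_{y\in X}\{f(y)+d(y,x)^2\}$ is a nonexpansive self-mapping of $X$.*

For CAT(−1) spaces, Kajimura and Kimura [7] worked with the perturbation $\tanh d\sinh d$, which had also been suggested by Espínola and Nicolae [5, Remark 3.9]. They proved Δ-convergence of the corresponding proximal point algorithm in [8]. There, the role of Theorem 1.1 is played by the following result.

**Theorem 1.2** (Kajimura and Kimura [7]). *Let $X$ be a complete* CAT(−1) *space and let $f$ be as above. Then*
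$$Tx=\operatorname*{argmin}_{y\in X}\{f(y)+\tanh d(y,x)\sinh d(y,x)\}$$
*defines a firmly hyperbolically vicinal mapping: with $C_z=\cosh d(Tz,z)$ and $D=d(Tx,Ty)$,*
$$(1+C_x^{-2})\big(\cosh d(x,Ty)-C_x\cosh D\big)+(1+C_y^{-2})\big(\cosh d(y,Tx)-C_y\cosh D\big)\geqq0\tag{1}$$
*for all $x,y\in X$. If $f$ has a minimizer, then $T$ is quasi-nonexpansive.*

Related resolvents and inequalities appear in [9, 10, 12]. For general perturbations in uniformly convex Banach spaces, see [2].

We ask which perturbations give nonexpansive resolvents in negative curvature, and what their nonexpansiveness says about the space. To our knowledge, neither question has been treated. In the Euclidean plane only the quadratic perturbations work, as we shall see. In curvature $-1$ there is an infinite-dimensional family, described exactly by the condition that $\log(\varphi'/\sinh)$ be 1-Lipschitz (Theorem 4.1). Moreover, on a complete CAT(−1) space the inequality (1) by itself implies nonexpansiveness (Corollary 3.2).

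Our main result goes in the opposite direction. If all resolvents on a complete CAT(0) space are nonexpansive, then the deviation of $\varphi$ from a quadratic function near $0$ gives an upper curvature bound (Theorem 4.3). No smoothness, local compactness or extendability of geodesics is required of the space. Among complete CAT(0) spaces, the perturbation $t^2/2+t^3/3$ thereby singles out the CAT(−1) spaces, and $t^m$ with $m>1$, $m\neq2$ singles out the $\mathbb R$-trees. Berg and Nikolaev [3] and Xu [15] characterized CAT(−1) spaces among geodesic spaces by four-point inequalities. Our criterion presupposes the CAT(0) condition, and it is expressed entirely through convex minimization.

Section 2 fixes the terminology. Section 3 contains a four-point inequality and an expansion of the resolvent near a geodesic. The characterizations are proved in Section 4.

## 2. Preliminaries

We follow [4] for CAT($\kappa$) spaces, the model planes $M^2_\kappa$ and the Alexandrov angle $\angle_z(x,y)$. Geodesics have unit speed unless stated otherwise. Alexandrov angles at a point satisfy the triangle inequality. A metric space is an $\mathbb R$-tree exactly when it is CAT($\kappa$) for every $\kappa$.

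**Lemma 2.1** ([1, 4]). *The following hold in a* CAT(0) *space:*

(i) *$t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex for any two constant speed geodesics $\gamma_1,\gamma_2$;*

(ii) *$t\mapsto d(x,\gamma(t))^2-t^2$ is convex for every point $x$ and geodesic $\gamma$;*

(iii) *$d(x_1,x_3)^2+d(x_2,x_4)^2\leqq d(x_1,x_2)^2+d(x_2,x_3)^2+d(x_3,x_4)^2+d(x_4,x_1)^2$ for any four points.*

**Lemma 2.2** ([4, II.1.11]). *For points $x,p,q,y$ of a complete* CAT(−1) *space, there are $\bar x,\bar p,\bar q,\bar y\in\mathbb H^2=M^2_{-1}$ such that the quadrilaterals $xpqy$ and $\bar x\bar p\bar q\bar y$ have the same side lengths, $d(x,q)\leqq d(\bar x,\bar q)$, and $d(y,p)\leqq d(\bar y,\bar p)$.*

**Lemma 2.3** ([4, II.1.7]). *Let $\kappa\leqq0$. A geodesic space is* CAT($\kappa$) *if and only if the following hinge comparison holds for every geodesic triangle with vertices $z$ and $x,y\neq z$: the distance $d(x,y)$ is at least the third side of the triangle in $M^2_\kappa$ whose sides $d(z,x)$ and $d(z,y)$ enclose the angle $\angle_z(x,y)$.*

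**Lemma 2.4** (Kirchheim [11]). *Let $\Phi$ be a Lipschitz mapping from an open set $\Omega\subset\mathbb R^n$ to a metric space. For almost every $w\in\Omega$ there is a seminorm $N_w$ such that*
$$d(\Phi(w+u),\Phi(w+v))=N_w(u-v)+o(|u|+|v|)\qquad(u,v\to0).$$

We also use the standard fact that the length of a Lipschitz curve is the integral of its metric speed.

By a *perturbation function* we mean a strictly convex function $\varphi\colon[0,\infty[\,\to[0,\infty[$ with $\varphi(0)=0$ which is differentiable on $]0,\infty[$. Its derivative is then positive, continuous and strictly increasing there. For $k>0$, put
$$h_k(t)=\frac{\varphi'(t)}{\sinh kt}\qquad(t>0).$$

Let $X$ be a complete CAT(0) space and let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex. We write
$$R_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\varphi(d(y,x))\}.$$
Since $\varphi(d(\cdot,x))$ is strictly convex along geodesics, there is at most one minimizer. We regard $R_f$ as a mapping defined on the set of those $x$ for which the minimizer exists.

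This set is all of $X$ if $\operatorname{dom}f$ is compact. It is also all of $X$ if $\varphi'(t)\to\infty$ as $t\to\infty$, which covers every explicit example below. Indeed, $f$ is bounded below by an affine function of $d(\cdot,x)$, and a coercive lower semicontinuous convex function attains its infimum [1, Section 2.2].

We say that $(X,\varphi)$ has *property* (N) if, for every such $f$,
$$d(R_fx,R_fy)\leqq d(x,y)$$
whenever $R_fx$ and $R_fy$ are defined. Multiplying $\varphi$ by a positive constant does not affect this property.

## 3. Fundamental estimates for the resolvents

We begin with a statement about four points.

**Theorem 3.1.** *Let $x,y,p,q$ be points of a complete* CAT(−1) *space, and put $r=d(x,p)$, $s=d(y,q)$ and $D=d(p,q)$. Suppose that $a,b>0$ satisfy $|\log a-\log b|\leqq|r-s|$ and*
$$a\big(\cosh d(x,q)-\cosh r\cosh D\big)+b\big(\cosh d(y,p)-\cosh s\cosh D\big)\geqq0.\tag{2}$$
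*Then $d(p,q)\leqq d(x,y)$.*

*Proof.* We may assume that $D>0$ and $r\leqq s$. Increasing the diagonals preserves (2), so by Lemma 2.2 we may also assume that the points lie in $\mathbb H^2$. We use the hyperboloid model, in which $\cosh d(u,v)=u_0v_0-u_1v_1-u_2v_2$. Choose coordinates with $p=(1,0,0)$ and $q=(\cosh D,\sinh D,0)$, and write
$$x=(\cosh r,-U,\xi),\qquad y=(\cosh s)\,q+V(\sinh D,\cosh D,0)+(0,0,\eta).$$
Then $U^2+\xi^2=\sinh^2r$ and $V^2+\eta^2=\sinh^2s$, and (2) becomes $aU+bV\geqq0$. With $\delta=s-r$, we have
$$(e^\delta-1)\sinh r\leqq(\cosh\delta-1)\cosh r+\sinh\delta\sinh r=\cosh s-\cosh r.$$
Since $|1-a/b|\leqq e^\delta-1$, it follows that
$$U+V\geqq(1-a/b)U\geqq-(\cosh s-\cosh r).\tag{3}$$

Put $P=\cosh r\cosh s+UV-1$ and $Q=V\cosh r+U\cosh s$. Direct expansion gives
$$\cosh d(x,y)-\cosh D=P\cosh D+Q\sinh D-\xi\eta,\tag{4}$$
$$P^2-Q^2-\xi^2\eta^2=(\cosh s-\cosh r)^2-(U+V)^2.\tag{5}$$
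By the Cauchy–Schwarz inequality, $|UV|+|\xi\eta|\leqq\sinh r\sinh s$, and therefore $P\geqq|\xi\eta|$.

Suppose that $U+V\leqq\cosh s-\cosh r$. Then (3) and (5) give $P^2-Q^2\geqq\xi^2\eta^2$. In particular $P\geqq|Q|$, and
$$P\cosh D+Q\sinh D=\frac{(P+Q)e^D+(P-Q)e^{-D}}2\geqq\sqrt{P^2-Q^2}\geqq|\xi\eta|.$$

Suppose instead that $U+V>\cosh s-\cosh r$. Then $\cosh r+U>\cosh s-V>0$ and $\cosh s+V>\cosh r-U>0$, so
$$2Q=(\cosh r+U)(\cosh s+V)-(\cosh r-U)(\cosh s-V)>0.$$
Hence $P\cosh D+Q\sinh D\geqq P\geqq|\xi\eta|$.

In both cases, (4) gives $d(x,y)\geqq D$. □

**Corollary 3.2.** *Every self-mapping $T$ of a complete* CAT(−1) *space which satisfies* (1) *for all $x,y$ is nonexpansive.*

*Proof.* The derivative of $\log(1+1/\cosh^2t)$ is $-2\tanh t/(1+\cosh^2t)$, whose absolute value is at most $1$. Apply Theorem 3.1 with $p=Tx$, $q=Ty$, $a=1+C_x^{-2}$ and $b=1+C_y^{-2}$. □

The choice $a=b=1$ likewise covers the firmly hyperbolically nonspreading mappings, which include the resolvents of equilibrium problems in [10]. The next proof combines Theorem 3.1 with the first variation argument of [8, Theorem 3.1].

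**Corollary 3.3.** *Let $k>0$, let $X$ be a complete* CAT($-k^2$) *space, and let $\varphi$ be a perturbation function with $\varphi'(0+)=0$. Let $p=R_fx$, $q=R_fy$, $r=d(x,p)$ and $s=d(y,q)$. If either $rs=0$ or*
$$|\log h_k(r)-\log h_k(s)|\leqq k|r-s|,$$
*then $d(p,q)\leqq d(x,y)$.*

*Proof.* Replacing $d$ by $kd$ and $\varphi(t)$ by $\varphi(t/k)$, we reduce to $k=1$. Assume that $D=d(p,q)>0$, and put
$$U=\frac{\cosh d(x,q)-\cosh r\cosh D}{\sinh D},\qquad V=\frac{\cosh d(y,p)-\cosh s\cosh D}{\sinh D}.$$
Let $\gamma$ be the geodesic from $p$ to $q$. Triangle comparison gives $d(x,\gamma(t))\leqq\bar r(t)$, where $\cosh\bar r(t)=\cosh r\cosh t+U\sinh t$. The minimality of $p$ and the convexity of $f$ yield
$$\frac tD\big(f(p)-f(q)\big)\leqq\varphi(\bar r(t))-\varphi(r).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $f(p)-f(q)\leqq DaU$. Here $a=h_1(r)$ if $r>0$. If $r=0$, then $U=0$ and $\bar r(t)=t$, so the inequality holds for every $a>0$.

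In the same way, $f(q)-f(p)\leqq DbV$, where $b=h_1(s)$ if $s>0$ and $b>0$ is arbitrary otherwise. When $rs=0$, we choose $a=b$. The sum of the two inequalities gives (2), and Theorem 3.1 applies. □

We now prepare the converse. The plan is to recover the Jacobi inequality of Riemannian comparison geometry on a ruled surface.

For the rest of this section, $X$ is a complete CAT(0) space, $\varphi$ is a perturbation function, $z\in X$, and $\sigma\colon[0,L]\to X$ is a geodesic with $L>0$ which avoids $z$. Put $\rho(s)=d(z,\sigma(s))$, and let $\Phi(t,s)$ be the point of $[z,\sigma(s)]$ at distance $t$ from $z$. By Lemma 2.1(i),
$$d\big(\Phi(\lambda\rho(s),s),\Phi(\lambda\rho(s'),s')\big)\leqq\lambda|s-s'|\qquad(0\leqq\lambda\leqq1).\tag{6}$$
As $\rho$ is 1-Lipschitz, this gives $d(\Phi(t,s),\Phi(t,s'))\leqq2t|s-s'|/\rho(s)$ whenever both points are defined. Thus $\Phi$ is Lipschitz on
$$\Omega=\{(t,s)\mid 0<s<L,\ 0<t<\rho(s)\}.$$
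Define a Borel function on $\Omega$ by
$$J(t,s)=\limsup_{\varepsilon\to0}\frac{d(\Phi(t,s+\varepsilon),\Phi(t,s))}{|\varepsilon|}.\tag{7}$$
For each $s$, the function $J(\cdot,s)$ is convex, being an upper limit of convex functions, and $0\leqq J(t,s)\leqq2t/\rho(s)$.

Let $w=(t,s)$ be a point at which the conclusion of Lemma 2.4 holds. There the upper limit in (7) is a limit, and
$$N_w(v_1,v_2)^2=v_1^2+J(t,s)^2v_2^2.\tag{8}$$
To see this, note that Lemma 2.1(iii) gives
$$N_w(u+v)^2+N_w(u-v)^2\leqq2N_w(u)^2+2N_w(v)^2.$$
Replacing $u,v$ by $u+v,u-v$ gives the reverse inequality. So $N_w^2$ is a quadratic form, an observation going back to Korevaar and Schoen [13]. We have $N_w(1,0)=1$, and $d(z,\Phi(t,s))=t$ implies $N_w(v_1,v_2)\geqq|v_1|$. Hence the mixed term vanishes, which proves (8).

**Lemma 3.4.** *Almost every $s_0\in\,]0,L[$ has the following properties:*

(i) *the upper limit in* (7) *is a limit at $(t,s_0)$ for almost every $t$;*

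(ii) *for all $t,t'\in\,]0,\rho(s_0)[$ and all real $a\neq b$,*
$$\limsup_{\varepsilon\downarrow0}\frac{d(\Phi(t,s_0+\varepsilon a),\Phi(t',s_0+\varepsilon b))^2-(t'-t)^2}{\varepsilon^2}\leqq(a-b)^2M(t,t'),$$
*where $M(t,t')=\int_0^1J(t+\lambda(t'-t),s_0)^2\,d\lambda$.*

*Proof.* Part (i) follows from Lemma 2.4 and Fubini's theorem.

Almost every $s_0$ is a Lebesgue point of $J(\tau,\cdot)$ for all rational $\tau\in\,]0,\rho(s_0)[$. Fix such an $s_0$, and let $I\subset\,]0,\rho(s_0)[$ be a compact interval with $t,t'$ in its interior. For $s$ near $s_0$, the functions $J(\cdot,s)$ are convex and uniformly bounded on a fixed neighborhood of $I$, so they are uniformly Lipschitz on $I$. Using finite rational nets of $I$, we see that
$$E(s)=\max_{\tau\in I}|J(\tau,s)^2-J(\tau,s_0)^2|$$
satisfies $\int_{s_0-\varepsilon}^{s_0+\varepsilon}E(s)\,ds=o(\varepsilon)$.

Fix a small $\varepsilon>0$. For $\delta=(\delta_1,\delta_2)$ with $|\delta|<\varepsilon$, consider the segment
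$$c_\delta(\lambda)=\big(t+\lambda(t'-t),\ s_0+\varepsilon a+\lambda\varepsilon(b-a)\big)+\delta\qquad(0\leqq\lambda\leqq1).$$
By Fubini's theorem, for almost every $\delta$, formula (8) holds at $c_\delta(\lambda)$ for almost every $\lambda$. For these $\delta$, the Cauchy–Schwarz inequality gives
$$d(\Phi(c_\delta(0)),\Phi(c_\delta(1)))^2\leqq(t'-t)^2+\varepsilon^2(a-b)^2\int_0^1J(c_\delta(\lambda))^2\,d\lambda.$$
With $C=|a|+|b|+1$, the last integral is at most
$$M(t+\delta_1,t'+\delta_1)+\frac1{\varepsilon|a-b|}\int_{s_0-C\varepsilon}^{s_0+C\varepsilon}E(s)\,ds.$$
Letting first $\delta\to0$ and then $\varepsilon\downarrow0$ proves (ii). □

Fix $s_0$ as in Lemma 3.4, and write $l=\rho(s_0)$, $\gamma(t)=\Phi(t,s_0)$ and $J(t)=J(t,s_0)$. Let $G$ be the set of $t\in\,]0,l[$ at which $J$ is differentiable and the limit in Lemma 3.4(i) exists. This set has full measure.

For $r>0$, define
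$$f_r(\gamma(u))=-\varphi'(r)u\quad(0\leqq u\leqq l),\qquad f_r=\infty\ \text{ outside }\gamma([0,l]).$$
This function is proper, lower semicontinuous and convex. Its resolvent has the form $R_{f_r}x=\gamma(T_r(x))$. The function $T_r\colon X\to[0,l]$ is continuous, by compactness of $[0,l]$ and uniqueness of the minimizer. Moreover, $T_r(\gamma(t))=t+r$ if $t+r<l$.

When $\varphi''(r)$ exists and is positive, put
$$\mu(r)=\frac1r-\frac{\varphi'(r)}{r^2\varphi''(r)},\qquad g_r=JJ'+\mu(r)J^2.$$

**Lemma 3.5.** *For each $t\in G$ there is a function $\omega_t$, with $\omega_t(r)\to0$ as $r\downarrow0$, such that*
$$\limsup_{\varepsilon\downarrow0}\left|\frac{2\big(t+r-T_r(\Phi(t,s_0+\varepsilon))\big)}{\varepsilon^2}-g_r(t)\right|\leqq(1+r|\mu(r)|)\,\omega_t(r)$$
*whenever $0<2r<l-t$ and $\varphi''(r)$ exists and is positive.*

*Proof.* Put $A=J(t)^2$ and $B=J(t)J'(t)$. Since $M(t,t+u)=A+Bu+o(u)$ as $u\to0$, the function
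$$\omega_t(r)=\frac1r\max_{0\leqq u\leqq2r}|M(t,t+u)-A-Bu|$$
tends to $0$ with $r$. Put $x_\varepsilon=\Phi(t,s_0+\varepsilon)$ and
$$F_\varepsilon(u)=\frac{d(x_\varepsilon,\gamma(t+u))^2-u^2}{\varepsilon^2}\qquad(-t<u<l-t).$$
These functions are convex by Lemma 2.1(ii). By Lemma 3.4, $F_\varepsilon(0)\to A$ and $\limsup_{\varepsilon\downarrow0}F_\varepsilon(u)\leqq M(t,t+u)$. Convexity then shows that, on each compact subinterval, they are uniformly bounded for small $\varepsilon$.

Take any sequence $\varepsilon\downarrow0$. It suffices to prove the estimate along a subsequence, so we may assume that $F_\varepsilon$ converges locally uniformly to a convex function $F$. We have $F(0)=A$ and $F(u)\leqq A+Bu+o(u)$ on both sides of $0$. Hence $B$ is the only subgradient of $F$ at $0$, and
$$A+Bu\leqq F(u)\leqq A+Bu+r\omega_t(r)\qquad(0\leqq u\leqq2r).$$
Every subgradient $\xi$ of $F$ at $r$ lies between $B$ and $(F(2r)-F(r))/r$. Consequently,
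$$0\leqq\xi-B\leqq\omega_t(r),\qquad|F(r)-r\xi-A|\leqq r\omega_t(r).\tag{9}$$

Let $u_\varepsilon=T_r(x_\varepsilon)-t$ and $d_\varepsilon=d(x_\varepsilon,\gamma(t+u_\varepsilon))$. Both tend to $r$. For small $\varepsilon$, the point $u_\varepsilon$ is an interior minimizer of
$$u\mapsto\varphi\Big(\sqrt{u^2+\varepsilon^2F_\varepsilon(u)}\Big)-\varphi'(r)u.$$
Considering the two one-sided derivatives, we find a subgradient $\xi_\varepsilon$ of $F_\varepsilon$ at $u_\varepsilon$ such that
$$\varphi'(d_\varepsilon)\Big(u_\varepsilon+\frac{\varepsilon^2}2\xi_\varepsilon\Big)=\varphi'(r)d_\varepsilon.\tag{10}$$
The numbers $\xi_\varepsilon$ are bounded. Along a further subsequence, they converge to a subgradient $\xi$ of $F$ at $r$. From $d_\varepsilon^2-u_\varepsilon^2=\varepsilon^2F_\varepsilon(u_\varepsilon)$ we get
$$d_\varepsilon-u_\varepsilon=\frac{\varepsilon^2F(r)}{2r}+o(\varepsilon^2).\tag{11}$$
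Substitution into (10) gives
$$\varphi'(d_\varepsilon)-\varphi'(r)=\frac{\varepsilon^2\varphi'(r)}{2r^2}\big(F(r)-r\xi\big)+o(\varepsilon^2).$$
The left-hand side equals $(\varphi''(r)+o(1))(d_\varepsilon-r)$, so
$$d_\varepsilon-r=\frac{\varepsilon^2}2\Big(\frac1r-\mu(r)\Big)\big(F(r)-r\xi\big)+o(\varepsilon^2).$$
Subtracting this from (11), we obtain
$$\frac{2(r-u_\varepsilon)}{\varepsilon^2}\to\xi+\mu(r)\big(F(r)-r\xi\big).$$
Since $g_r(t)=B+\mu(r)A$, the estimate follows from (9). □

The last lemma adapts the classical comparison argument in polar coordinates.

**Lemma 3.6.** *Let $k>0$. Suppose that, for almost every $s$, the pointwise inequality $\partial_t^2J(t,s)\geqq k^2J(t,s)$ holds for almost every $t$. Then the hinge at $z$ with endpoints $\sigma(0)$ and $\sigma(L)$ satisfies the comparison in Lemma 2.3 for $\kappa=-k^2$.*

*Proof.* Put $S(t)=k^{-1}\sinh kt$. The distributional second derivative of a convex function dominates its pointwise second derivative. Hence, for almost every $s$, the function $S\,\partial_t^+J-S'J$ is nondecreasing in $t$. It tends to $0$ as $t\downarrow0$, because $J(\cdot,s)$ is convex, nonnegative and vanishes at $0+$. Therefore $J(t,s)/S(t)$ is nondecreasing in $t$.

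By (6), (8) and Fubini's theorem, for almost every $s$ we have
$$\lambda^2\rho'(s)^2+J(\lambda\rho(s),s)^2\leqq\lambda^2$$
for almost every $\lambda\in\,]0,1[$. Fix $0<\tau<\min\rho$. Using the monotonicity of $J/S$ and letting $\lambda\uparrow1$, we get
$$\rho'(s)^2+S(\rho(s))^2\,\frac{J(\tau,s)^2}{S(\tau)^2}\leqq1\qquad\text{for almost every }s.\tag{12}$$

Let $\alpha=\angle_z(\sigma(0),\sigma(L))$. For a partition $\{s_i\}$ of $[0,L]$, put $\alpha_i=\angle_z(\sigma(s_i),\sigma(s_{i+1}))$. Then $\sum_i\alpha_i\geqq\alpha$, and Lemma 2.3 with $\kappa=0$ gives
$$d(\Phi(\tau,s_i),\Phi(\tau,s_{i+1}))\geqq2\tau\sin(\alpha_i/2).$$
In particular, $\max_i\alpha_i\to0$ as the mesh tends to $0$. It follows that the length $\int_0^LJ(\tau,s)\,ds$ of the curve $\Phi(\tau,\cdot)$ is at least $\tau\alpha$. So we can choose $c\in[0,1]$ such that
$$\theta(s)=\frac c{S(\tau)}\int_0^sJ(\tau,v)\,dv$$
satisfies $\theta(L)=\tau\alpha/S(\tau)$.

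In polar coordinates, the metric of $M^2_{-k^2}$ is $d\rho^2+S(\rho)^2d\theta^2$. By (12), the curve $(\rho(s),\theta(s))$ has length at most $L$. Thus the points $(\rho(0),0)$ and $(\rho(L),\tau\alpha/S(\tau))$ are at distance at most $L$. Letting $\tau\downarrow0$ finishes the proof. □

## 4. Nonexpansiveness and curvature

We first fix the curvature bound and determine the perturbations.

**Theorem 4.1.** *Let $\varphi$ be a perturbation function and $k>0$. The following are equivalent:*

(i) *$(X,\varphi)$ has property* (N) *for every complete* CAT($-k^2$) *space $X$;*

(ii) *$(M^2_{-k^2},\varphi)$ has property* (N)*;*

(iii) *$\log h_k$ is $k$-Lipschitz on $]0,\infty[$, that is, $\varphi'$ is locally Lipschitz there and*
$$\left|\frac{\varphi''(t)}{\varphi'(t)}-k\coth kt\right|\leqq k\qquad\text{for almost every }t>0.\tag{13}$$

*Proof.* Under (iii), $h_k$ is bounded near $0$, so $\varphi'(0+)=0$. Thus Corollary 3.3 gives (i). Clearly (i) implies (ii).

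Assume (ii), and rescale so that $k=1$. Let $0<r<s$ and choose $\theta$ with $\cos\theta=\varphi'(r)/\varphi'(s)$. Take a geodesic line $\gamma\colon\mathbb R\to\mathbb H^2$ and a point $y$ such that
$$\cosh d(y,\gamma(t))=\cosh s\cosh t+\sinh s\cos\theta\sinh t\qquad(t\in\mathbb R).$$
Let $f(\gamma(t))=-\varphi'(r)t$, and let $f=\infty$ off the line. Then $R_f\gamma(t)=\gamma(t+r)$. The convex function $t\mapsto\varphi(d(y,\gamma(t)))-\varphi'(r)t$ has derivative $\varphi'(s)\cos\theta-\varphi'(r)=0$ at $0$, so $R_fy=\gamma(0)$. Property (N) now gives
$$\cosh(t+r)\leqq\cosh s\cosh t+\sinh s\cos\theta\sinh t\qquad(t\in\mathbb R).$$
Dividing by $\cosh t$ and letting $t\to\pm\infty$, we obtain $|\sinh s\cos\theta-\sinh r|\leqq\cosh s-\cosh r$. Equivalently,
$$\left|\frac{h_1(r)}{h_1(s)}-1\right|\leqq\frac{\cosh s-\cosh r}{\sinh r}.$$
Hence $|\log h_1(s)-\log h_1(r)|\leqq(s-r)+O((s-r)^2)$ as $s-r\to0$, uniformly on compact subintervals of $]0,\infty[$. Summing over partitions whose mesh tends to $0$ proves (iii). □

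In the Euclidean plane, the same test gives $(t+r)^2\leqq t^2+s^2+2st\cos\theta$ for all $t$. This forces $\varphi'(r)/r=\varphi'(s)/s$, so only the quadratic perturbations have property (N) there.

**Corollary 4.2.** *Let $\varphi(t)=\tanh t\sinh t$ and $\kappa<0$. Then $(X,\varphi)$ has property* (N) *for every complete* CAT($\kappa$) *space $X$ if and only if $\kappa\leqq-1/4$.*

*Proof.* We have $\varphi'(t)=(1+1/\cosh^2t)\sinh t$. With $v=\tanh t$,
$$\frac{\varphi''(t)}{\varphi'(t)}=\coth t-w(t),\qquad w(t)=\frac{2v(1-v^2)}{2-v^2}.$$
The minimum of $4v^3-v^2-4v+2$ on $[0,1]$ is $2/27$, attained at $v=2/3$. Hence $0\leqq w<1/2$, and
$$\frac{\varphi''(t)}{\varphi'(t)}-\frac12\coth\frac t2=\frac12\tanh\frac t2-w(t)\in\left]-\frac12,\frac12\right[.$$
Thus $\varphi''>0$, and (13) holds for $k=1/2$. This proves sufficiency, since a CAT($\kappa$) space with $\kappa\leqq-1/4$ is CAT(−1/4). Conversely, letting $t\to\infty$ in (13) gives $|1-k|\leqq k$, that is, $k\geqq1/2$. □

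In particular, let $\{x_n\}$ and $\{y_n\}$ be generated by the proximal point algorithm of [8] with the same function and step sizes. Then $\{d(x_n,y_n)\}$ is nonincreasing, whether or not a minimizer exists.

We next fix the perturbation and deduce a curvature bound.

**Theorem 4.3.** *Let $X$ be a complete* CAT(0) *space and $\varphi$ a perturbation function such that $(X,\varphi)$ has property* (N). *Suppose that there is a sequence $r_n\downarrow0$ such that $\varphi''(r_n)$ exists, is positive, and*
$$\left|\frac{\varphi''(r_n)}{\varphi'(r_n)}-\frac1{r_n}\right|\to k\in\,]0,\infty].$$
*If $k<\infty$, then $X$ is a* CAT($-k^2$) *space. If $k=\infty$, then $X$ is an $\mathbb R$-tree.*

*Proof.* Put $\nu_n=\varphi''(r_n)/\varphi'(r_n)-1/r_n$ and $\mu_n=\mu(r_n)$. For large $n$ we have $1/\mu_n=1/\nu_n+r_n$, so $|\mu_n|\to k$. Passing to a subsequence, we may assume that $\mu_n\to\mu\in\{k,-k\}$.

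Take any $z$ and $\sigma$ as in Section 3 and any $s_0$ as in Lemma 3.4. By property (N), each $T_r$ is 1-Lipschitz. Let $t<t'$ belong to $G$, let $a,b>0$ be distinct, and put $x=\Phi(t,s_0+\varepsilon a)$ and $y=\Phi(t',s_0+\varepsilon b)$. Lemma 3.4(ii) gives
$$T_{r_n}(y)-T_{r_n}(x)\leqq d(x,y)\leqq t'-t+\frac{\varepsilon^2(a-b)^2M(t,t')}{2(t'-t)}+o(\varepsilon^2).$$
Fix a large $n$, apply Lemma 3.5 at $t$ and at $t'$, and let $\varepsilon\downarrow0$. The result is
$$a^2g_{r_n}(t)-b^2g_{r_n}(t')\leqq\frac{(a-b)^2M(t,t')}{t'-t}+(1+r_n|\mu_n|)\big(a^2\omega_t(r_n)+b^2\omega_{t'}(r_n)\big).\tag{14}$$

Suppose that $k<\infty$, and put $g=JJ'+\mu J^2$. Letting $n\to\infty$ in (14), we get
$$a^2g(t)-b^2g(t')\leqq\frac{(a-b)^2M(t,t')}{t'-t}.\tag{15}$$
By continuity, this also holds when $a=b$.

Since $J$ is convex, its right derivative is differentiable at almost every $t\in G$. Fix such a $t$ and any $c\in\mathbb R$. In (15), take $a=1$ and $b=1+c(t'-t)$, divide by $t'-t$, and let $t'\downarrow t$ within $G$. This gives
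$$-g'(t)-2cg(t)\leqq c^2J(t)^2.$$
If $J(t)>0$, the choice $c=-g(t)/J(t)^2$ yields the Riccati inequality $g'\geqq g^2/J^2$ at $t$. Written out, it is
$$JJ''+(J')^2+2\mu JJ'\geqq(J'+\mu J)^2,$$
and hence $J''(t)\geqq k^2J(t)$. If $J(t)=0$, the same inequality follows from convexity.

By Lemma 3.6, the hinge comparison for $\kappa=-k^2$ holds whenever the side opposite $z$ has positive length and avoids $z$. In the remaining cases it is trivial. Thus $X$ is CAT($-k^2$) by Lemma 2.3.

Now suppose that $k=\infty$. Dividing (14) by $|\mu_n|$ and letting $n\to\infty$, we obtain
$$(\operatorname{sgn}\mu)\big(a^2J(t)^2-b^2J(t')^2\big)\leqq0.$$
Let $b\downarrow0$ if $\mu>0$, and let $a\downarrow0$ if $\mu<0$. In either case $J$ vanishes on $G$, and hence identically. Lemma 3.6 then applies with every positive constant. So $X$ is CAT($\kappa$) for all $\kappa$, and it is an $\mathbb R$-tree. □

This proof uses property (N) only for functions which are affine on a geodesic segment and infinite elsewhere.

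Theorems 4.1 and 4.3 allow us to identify all perturbations which detect the CAT(−1) condition.

**Theorem 4.4.** *For a perturbation function $\varphi$, the following are equivalent:*

(i) *for every complete* CAT(0) *space $X$, the pair $(X,\varphi)$ has property* (N) *if and only if $X$ is* CAT(−1)*;*

(ii) *the least Lipschitz constant of $\log(\varphi'/\sinh)$ on $]0,\delta[$ equals $1$ for every $\delta>0$.*

*Proof.* Put $\psi=\log h_1$. Assume (ii). Then $\psi$ is 1-Lipschitz on $]0,\infty[$, so Theorem 4.1 gives property (N) on every complete CAT(−1) space. There are also points $r_n\downarrow0$ at which $\psi$ is differentiable and $|\psi'(r_n)|\to1$. At these points,
$$\frac{\varphi''(r_n)}{\varphi'(r_n)}=\coth r_n+\psi'(r_n)>0.$$
Since $\coth t-1/t\to0$ as $t\downarrow0$, Theorem 4.3 applies with $k=1$. This proves (i).

Assume (i). By Theorem 4.1, $\psi$ is 1-Lipschitz, and in particular $\varphi'(0+)=0$. Suppose that $\psi$ is $c$-Lipschitz on some $]0,\delta[$ with $c<1$, and choose $k\in\,]c,1[$. The derivative of $\log h_k-\psi$ is $\coth t-k\coth kt$, which tends to $0$ as $t\downarrow0$. After decreasing $\delta$, we may therefore assume that $\log h_k$ is $k$-Lipschitz on $]0,\delta[$.

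Let $X$ be a closed ball of radius $\delta/3$ in $M^2_{-k^2}$. It is a complete CAT($-k^2$) space of diameter less than $\delta$, so $(X,\varphi)$ has property (N) by Corollary 3.3. But $X$ is not CAT(−1), since its interior has curvature $-k^2>-1$. This contradicts (i). □

We close with explicit perturbations for the whole range of nonpositive curvature bounds, from CAT(0) spaces to trees.

**Theorem 4.5.** *Let $X$ be a complete* CAT(0) *space.*

(i) *Let $\kappa\leqq0$. Then $X$ is* CAT($\kappa$) *if and only if*
$$x\mapsto\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac12d(y,x)^2+\frac{\sqrt{-\kappa}}3d(y,x)^3\right\}$$
*is nonexpansive for every proper lower semicontinuous convex function $f$.*

(ii) *Let $m>1$ and $m\neq2$. Then $X$ is an $\mathbb R$-tree if and only if*
$$x\mapsto\operatorname*{argmin}_{y\in X}\{f(y)+d(y,x)^m\}$$
*is nonexpansive for every such $f$.*

*Proof.* For $\kappa=0$, part (i) is Theorem 1.1. For $\kappa<0$, rescaling reduces it to $\kappa=-1$ and $\varphi(t)=t^2/2+t^3/3$. In this case,
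$$(\log h_1)'(t)=\frac1{1+t}-\Big(\coth t-\frac1t\Big).$$
Both $1/(1+t)$ and $\coth t-1/t$ lie in $]0,1[$, and their difference tends to $1$ as $t\downarrow0$. Hence Theorem 4.4 applies.

For (ii), let $\varphi(t)=t^m$. Then $\varphi''(t)/\varphi'(t)-1/t=(m-2)/t$. By Theorem 4.3, property (N) implies that $X$ is an $\mathbb R$-tree.

Conversely, let $X$ be an $\mathbb R$-tree, so that it is CAT($-k^2$) for every $k>0$. Fix $f$, $x$ and $y$, and put $r=d(x,R_fx)$ and $s=d(y,R_fy)$. We may assume that $r\leqq s$. If $r=0$ or $r=s$, Corollary 3.3 applies for any $k$. Otherwise,
$$\log h_k(s)-\log h_k(r)=-k(s-r)+(m-1)\log\frac sr+o(1)\qquad(k\to\infty).$$
Since $(m-1)\log(s/r)>0$, the absolute value of this quantity is at most $k(s-r)$ for large $k$. Corollary 3.3 again gives $d(R_fx,R_fy)\leqq d(x,y)$. □
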